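# Fitting Phylogenetic Trees within a Constant Number of Portions of Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimates of evolutionary distances deteriorate as the distances grow. Gronau, Moran and Snir model this by a non-decreasing noise function $\alpha$, and recover the long edges of a shallow tree from any matrix which is $\alpha$-close to its metric. We ask whether one can recover a weighted tree which is itself close to the input, at all distances at once and with no assumption on the true tree. Closeness is measured in *portions of noise*, that is, in iterations of the map $t\mapsto t+\alpha(t)$.

We show that 34 portions suffice for every given non-decreasing $\alpha$ with $\alpha(0)>0$, however steep or discontinuous. The running time is polynomial in the number of taxa and in the ratio of the largest input entry to $\alpha(0)$. For multiplicative noise a second algorithm runs in time polynomial in the input length. It embeds any finite metric of optimal tree distortion $c$ into a tree with distortion $O(c^9)$. To our knowledge, all earlier polynomial-time bounds for general metrics grow with the number of points or with the spread of the distances.

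## 1 Introduction.

A distance-based reconstruction method receives estimates $\widehat D=\{\hat d(x,y)\}$ of the distances between the $n$ leaves (taxa) of an unknown weighted tree $T$. Short distances are usually estimated well and long ones poorly. Gronau, Moran and Snir [11] express this through a non-decreasing *noise function* $\alpha:[0,\infty)\to[0,\infty]$. Two matrices $D_1,D_2$ are *$\alpha$-close* if every pair of taxa satisfies

$$|d_1(x,y)-d_2(x,y)|\le\alpha\big(\min\{d_1(x,y),d_2(x,y)\}\big).$$

Given a matrix which is $\alpha$-close to the metric $D_T$ of $T$, their algorithm returns a contraction of $T$. It keeps all edges above a threshold determined by $\alpha$ and by the depth of $T$.

This threshold is set by the deepest part of the tree. Suppose that one taxon is added at the end of a very long edge. The depth becomes large and the guarantee becomes empty, although the data on the other taxa have not changed. Similarly, a long path made of short edges may be contracted to a point, although its length is plainly visible in the input.

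Neither loss would occur if we could compute *some* tree whose metric is $\alpha$-close to $\widehat D$. Such a tree agrees with $T$ on each pair up to what [11] calls a double portion of noise, evaluated at the distance of that pair. Finding it is NP-hard even when $\alpha$ is constant [1]. We therefore ask: **is there an absolute number of portions of noise within which a tree can be fitted efficiently, whatever the noise function?**

### 1.1 Background and Related Work.

For constant $\alpha$ this is the $\ell_\infty$ tree fitting problem, for which Agarwala et al. [1] gave a 3-approximation. If each pair is given an arbitrary interval, then deciding whether a tree metric fits the intervals is NP-complete [10]. Noise functions lie between these two settings, and two kinds have received particular attention.

The first arises from sequence evolution, where long distances carry almost no information. Fast converging algorithms [9, 11] avoid these distances, and need the tree to be shallow enough for the data. Forest algorithms [14, 8] drop this requirement by fixing one range and one accuracy, and returning several trees. Boix-Adserà, Bresler and Koehler [5] fit all correlations of a tree Ising model within a constant multiple of the input error. They assume that all vertices of the tree are observed.

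The second is multiplicative noise, where our question becomes that of embedding a metric into a tree with small distortion. Let $c$ be the optimal distortion, and let the *spread* $\Phi$ be the ratio of the largest distance to the smallest. Bădoiu, Indyk and Sidiropoulos [3] obtain distortion $(c\log n)^{O(\sqrt{\log\Phi})}$ in polynomial time. We know of no polynomial-time bound for general metrics which depends on $c$ alone. Distortion $O(c)$ is known for unweighted graph metrics [3, 6]. Near-optimal embeddings can be found in polynomial time when $c$ and the doubling dimension are bounded and $\Phi$ is polynomial [15].

Several of our tools are borrowed:

- Building a tree by single linkage from the distances to a root is the reduction used in [1].
- Our main loop is a form of value iteration for max-plus inequalities, as in [4].
- Representing internal points by their nearest taxa is a familiar device (see, e.g., [7]).
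- Our separation tests are in the spirit of Manning's bottleneck criterion [13].
- Clustering the input at geometrically increasing scales is used in [3].

### 1.2 Our Results.

**Definition 1.1** (Portions of noise). *Let $\varphi(t)=t+\alpha(t)$, with $\varphi(\infty)=\infty$, and let $\varphi^m$ be the $m$-th iterate of $\varphi$. Then $m$ portions of noise are given by the function $\alpha^{+m}(t)=\varphi^m(t)-t$.*

For $m=2$ this is the double portion of [11].

Our first result (Theorem 3.3) applies to every non-decreasing $\alpha$ with $\alpha(0)>0$. Given $\alpha$ and a matrix $\widehat D$ which is $\alpha$-close to a tree metric, we find a tree whose metric is $\alpha^{+34}$-close to $\widehat D$. The function $\alpha$ may jump, may become infinite, and may be far smaller than $t$ at some scales and far larger at others. The running time is pseudo-polynomial: it is $O(n^5\Delta)$, where $\Delta=\max\{1,\max\hat d/\alpha(0)\}$.

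In the Cavender-Farris-Neyman (CFN) model this time is polynomial in the size of the alignment. With high probability, the one output tree then recovers the long edges of *every* subphylogeny, with a threshold which depends on the depth of that subphylogeny alone (Theorem 4.2).

Our second result (Theorem 5.4) removes the dependence on $\Delta$ for multiplicative noise. In polynomial time we embed a metric of optimal tree distortion $c$ into a tree with distortion $O(c^9)$. With known results, this also gives a polynomial-time embedding into the line whose distortion is polynomial in the optimum (Corollary 5.5).

Both algorithms look for one number per taxon, its *height*, which stands for its distance from a root. In [1] the heights are read from a row of $\widehat D$. Under a general noise function most of that row is useless. Our first algorithm starts instead from heights which are too large. Whenever the resulting tree fits badly, it identifies a taxon whose height is certainly too large, and lowers it. The main work is to identify such a taxon from the noisy data alone.

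Section 2 fixes notation. Section 3 presents the general algorithm, and Section 4 applies it to subphylogenies. Section 5 treats multiplicative noise, and Section 6 lists open questions.

## 2 Definitions and Notations.

**Trees:** A phylogenetic tree $T$ has leaf set $S$, positive edge weights, and no vertex of degree two. We view its edges as segments. We write $d=d_T$ for the distance between points of $T$, and $[p,q]$ for the path between them. Let

$$\langle v,w\rangle_x=d(x,v)+d(x,w)-d(v,w),$$

which is twice the distance from $x$ to $[v,w]$. The four-point condition can be written as

$$\langle u,w\rangle_x\ge\min\{\langle u,v\rangle_x,\langle v,w\rangle_x\}.\tag{1}$$

The subphylogeny induced by $S'\subseteq S$ is $T(S')$. As in [11], $depth(T)$ is the least number $D$ such that, from every vertex and through each of its neighbors, some leaf is reached within distance $D$.

**Noise:** The input $\widehat D$ is symmetric, with finite non-negative entries and zero diagonal. It is $\alpha$-close to $D_T$ exactly when $d\le\varphi(\hat d)$ and $\hat d\le\varphi(d)$ for all pairs. Hence, if one of $d,\hat d$ exceeds $\varphi(t)$, then the other exceeds $t$. Put $\eta=\alpha(0)$. Each $\alpha^{+m}$ is non-decreasing, so

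$$\varphi(t)\ge t+\eta,\qquad t'+\alpha^{+m}(t)\le\varphi^m(t')\quad\text{for }t\le t'.$$

These facts are used without further mention.

**Chains:** A *chain* is a sequence of distinct taxa, and its *links* are the consecutive pairs. A link $(v,w)$ has *length* $d(v,w)$, and it *covers* the points of $[v,w]$. The links of a chain from $x$ to $y\ne x$ cover all of $[x,y]$. The next lemma goes in the opposite direction.

**Lemma 2.1.** *Let $x\ne y$ belong to $W\subseteq S$, and suppose that every point of $[x,y]$ is within $s/2$ of $W$. Then $W$ contains a chain from $x$ to $y$ whose links have length at most $s$ and have their midpoints on $[x,y]$. Moreover, every point of $[x,y]$ is within $s/2$ of a member of this chain.*

*Proof.* Move along $[x,y]$, starting the chain with $x$. Given the current member $v\ne y$, let $p$ be the last point at which $v$ is a nearest taxon of $W$. Choose as the next member a taxon $w$ which is nearest on a short interval just after $p$. Then $d(v,p)=d(w,p)\le s/2$.

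Just after $p$ the taxon $w$ is strictly nearer than $v$, and both distances change at rate $\pm1$. So we are moving away from $v$ and towards $w$, and $p$ is the midpoint of $[v,w]$. The points $p$ advance strictly, so the chain ends at $y$. Each member is within $s/2$ of both ends of its stretch of $[x,y]$, and hence of the whole stretch. □

**Heights:** Let $h:S\to\mathbb R$, and let $U$ be a finite symmetric function with $U(v,w)>|h(v)-h(w)|$ for $v\ne w$. For $x\ne y$ define

$$\Gamma(x,y)=\max_{\text{chains from }x\text{ to }y}\ \ \min_{\text{links }(v,w)}\big(h(v)+h(w)-U(v,w)\big).$$

A maximizing chain is a *witness chain* for $x,y$. The *radius* of a member $v$ of this chain is $a_v=h(v)-\Gamma(x,y)/2$.

**Lemma 2.2.** *In $O(n^2)$ time one can construct a phylogenetic tree $\widehat T=T_{h,U}$ with $d_{\widehat T}\le U$, such that every witness chain for a pair $x,y$ satisfies*

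$$d_{\widehat T}(x,y)=a_x+a_y,\qquad U(v,w)\le a_v+a_w\ \text{ on each link},\qquad a_v>0\ \text{ for each member}.$$

*Proof.* The inequality on links restates the definition of $\Gamma$. Since $U(v,w)>|a_v-a_w|$, it implies that the radii are positive.

Run single linkage on the similarities $h(v)+h(w)-U(v,w)$. Place each taxon $x$ at height $h(x)$, and place the vertex at which $x$ and $y$ merge at height $\Gamma(x,y)/2$. Weight the edges by differences of heights, and suppress the root if it has degree two. The weights are positive, and $d_{\widehat T}(x,y)=h(x)+h(y)-\Gamma(x,y)$. The chain with a single link shows that $d_{\widehat T}\le U$. □

## 3 The Fitting Algorithm.

Assume that $0<\eta<\infty$ (if $\eta=\infty$, every tree fits). Let $M=\max\{\eta,\max\hat d\}$, so that $\Delta=M/\eta$. To *lower* a taxon is to subtract $\eta$ from its height.

**Procedure** *Fit_Tree*$(\widehat D,\alpha)$: Set $h\equiv0$ and repeat the following.

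1. If $h(w)>h(v)+\varphi^2(\hat d(v,w))$ for some $v,w$, lower $w$ and start a new iteration.
2. Let $\widehat T=T_{h,U}$, where $U(v,w)=\min\{\varphi^{34}(\hat d(v,w)),\ h(v)+h(w)-2\min h+M\}$.
3. If $\hat d\le\varphi^{17}(d_{\widehat T})$ for all pairs, return $\widehat T$.
4. Otherwise take a violating pair $y_1,y_2$, a witness chain for it, and a member $x$ of least radius.
   - If $\hat d(x,y_i)>\varphi^{14}(a_x+a_{y_i})$ for some $i$, apply *Find_High* to the part of the chain from $y_i$ to $x$, and lower the taxon it returns.
   - Otherwise lower $x$.

Step 1 ensures that $U(v,w)>|h(v)-h(w)|$ in step 2.

For the analysis, fix a tree $T$ whose metric $d$ is $\alpha$-close to $\widehat D$. Reducing all edge weights greater than $M$ to $M$ preserves closeness, because every distance which decreases remains at least $M$. So we may assume that $T$ has diameter at most $nM$. Fix a taxon $\rho$, and put

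$$h^*(v)=d(\rho,v)-nM\in[-nM,0].$$

Initially $h\ge h^*$. Call a taxon $z$ *high* if $h(z)\ge h^*(z)+\eta$. We will show that only high taxa are lowered, so that $h\ge h^*$ throughout. The following lemma is the main step.

**Lemma 3.1.** *Let $h\ge h^*$, and let $a_v=h(v)-\gamma$ for some constant $\gamma$. Consider a chain from $y$ to $x$ such that*

- *$0<a_x\le a_v$ for every member $v$,*
- *$\varphi^{34}(\hat d(v,w))\le a_v+a_w$ for every link $(v,w)$,*
- *$\hat d(x,y)>\varphi^{14}(a_x+a_y)$.*

*Then Find_High, applied to this chain, returns a high taxon.*

Section 3.1 describes the procedure and proves the lemma. Section 3.2 completes the analysis.

### 3.1 Finding a high taxon.

The procedure uses the scales $A_i=\varphi^i(2a_x)$. By the last assumption of Lemma 3.1, $A_{14}$ is finite. Call a member $v$ of the chain *inner* if $\varphi(\hat d(x,v))\le a_x+a_v$, and *outer* otherwise. The word "first" refers to the order from $y$ to $x$.

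**Procedure** *Find_High*:

1. Let $w$ be the first member which is inner or has $\hat d(x,w)\le A_2$. If $w$ is inner, return $w$.
2. Let $u$ be the first member with $\hat d(x,u)\le A_{14}$. If $\hat d(x,u)\le A_{11}$, return $u$.
3. Let $W$ consist of $x$ and the members from $y$ to $w$. Let $K$ be the graph on $W$ which joins the pairs with $\hat d\le A_4$. Say that $z$ *cuts* an edge $(v,v')$ of $K$ if
$$\max\{\hat d(z,v),\hat d(z,v')\}\le A_6\qquad\text{and}\qquad\max\{\hat d(x,v),\hat d(x,v')\}>A_9.$$
Return any $z\in W$ with $\hat d(x,z)\le A_{11}$ such that deleting the edges cut by $z$ leaves no path from $x$ to $u$.

Both $w$ and $u$ exist, since $x$ qualifies. Neither equals $y$, and in step 2 the member $u$ comes no later than $w$.

Write $m_v=d(x,v)$, and drop the subscript $x$ from $\langle\cdot,\cdot\rangle_x$. An inner member has $m_v\le a_x+a_v$. An outer member has

$$\varphi^2(m_v)>a_x+a_v\ge A_0.\tag{2}$$

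We first show that a link between outer members is either short or far from $x$.

**Lemma 3.2.** *If both ends of a link $(v,v')$ are outer, then $d(v,v')<A_0$ or $\langle v,v'\rangle\ge A_{27}$.*

*Proof.* Put $L_i=\varphi^i(d(v,v'))$. The assumption on links gives $L_{33}\le a_v+a_{v'}<\infty$. Suppose that $L_0\ge A_0$ and $\langle v,v'\rangle<A_{27}$. Then

$$m_v+m_{v'}-A_0<L_0+A_{27}-A_0\le L_{27}.$$

By (2), $A_0-m_{v'}\le\alpha^{+2}(A_0)$. Hence $m_v<L_{27}+\alpha^{+2}(A_0)\le L_{29}$, and likewise $m_{v'}<L_{29}$. Adding (2) for $v$ and $v'$ now gives

$$a_v+a_{v'}<\varphi^2(m_v)+\varphi^2(m_{v'})-A_0<L_{27}+2\alpha^{+2}(L_{29})\le L_{33},$$

a contradiction. □

*Proof of Lemma 3.1.* Define

$$g(v)=h(x)+m_v-h^*(v)=\langle\rho,v\rangle+\big(h(x)-h^*(x)\big).$$

The last term is a non-negative constant, so (1) gives, for all taxa $v,v'$,

$$g(v')\ge\min\{g(v),\langle v,v'\rangle\}.\tag{3}$$

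Also,

$$h(v)-h^*(v)=g(v)-m_v+a_v-a_x.\tag{4}$$

In particular, a member $v$ with $g(v)\ge m_v+\eta$ is high.

We have $m_y>\varphi^{13}(a_x+a_y)$ and $h(y)\ge h^*(y)$. Therefore

$$g(y)\ge m_y+a_x-a_y\ge A_0+\alpha^{+13}(a_x+a_y)\ge A_{13}.$$

We carry this bound along the chain by (3), and treat the three steps in turn.

**Return in step 1.** Let $v$ be the predecessor of $w$. The members from $y$ to $v$ are outer, and their distances from $x$ exceed $A_1$. By Lemma 3.2, each link between them has $\langle\cdot,\cdot\rangle\ge\min\{2A_1-A_0,A_{27}\}\ge A_1$. So $g(v)\ge A_1$, and (3) leaves two cases.

If $g(w)\ge A_1$, then (4) and $m_w\le a_x+a_w$ give $h(w)-h^*(w)\ge A_1-A_0\ge\eta$.

If $g(w)\ge\langle v,w\rangle$, then (4) gives $h(w)-h^*(w)\ge\mu-d(v,w)$, where $\mu=m_v+a_w-a_x\ge m_v$. By (2),

$$\varphi^{33}(d(v,w))\le a_v+a_w<\varphi^2(m_v)+a_w-a_x\le\varphi^2(\mu).$$

Hence $\mu>\varphi^{31}(d(v,w))\ge d(v,w)+\eta$. In both cases $w$ is high.

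**Return in step 2.** From now on all members from $y$ to $w$ are outer, and $m_w\le A_3$. Shorten the chain by going from $w$ directly to $x$ (unless $w=x$), so that its members are those of $W$. By Lemma 3.2, every link of the shortened chain is *short*, meaning of length at most $A_3$, or *deep*, meaning that $\langle\cdot,\cdot\rangle\ge A_{27}$.

The members before $u$ are at distance greater than $A_{13}$ from $x$. So each link between them has $\langle\cdot,\cdot\rangle\ge A_{13}$. Applying (3) to these links and to the link entering $u$, we get

$$g(u)\ge\min\{A_{13},\ m_u+A_{13}-A_3\}.\tag{5}$$

If $u$ is returned, then $m_u\le A_{12}$. So $g(u)\ge m_u+\eta$, and $u$ is high.

**Return in step 3.** Here $A_{10}<m_u\le A_{15}$, and (5) gives $g(u)\ge A_{13}$.

*A suitable $z$ exists.* Let $p$ be the point of $[x,u]$ farthest from $x$ which lies on $[x,v_0]$ for some $v_0\in W$ with $m_{v_0}\le A_{10}$. Then $p\ne u$. Let $z$ be a taxon of $W$ nearest to $p$. We have $m_z\le d(x,p)+d(p,v_0)\le A_{10}$, so $\hat d(x,z)\le A_{11}$.

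Let $Y$ be the component of $T\setminus\{p\}$ containing $u$. It does not contain $x$, so every path in $K$ from $x$ to $u$ has an edge $(v,v')$ with $v\notin Y$ and $v'\in Y$. By the choice of $p$ we have $m_{v'}>A_{10}$, and hence $\hat d(x,v')>A_9$. Since $p\in[v,v']$ and $z$ is nearest to $p$, both $d(z,v)$ and $d(z,v')$ are at most $d(v,v')\le A_5$. Thus $z$ cuts this edge.

*Every suitable $z$ is high.* We claim that each point $p\in[x,u]$ is within $A_3/2$ of $W$. Indeed, $p$ is covered by a link of the shortened chain. If this link is short, the claim is clear. If it is deep, then $A_{27}$ is finite and $d(x,p)\ge A_{27}/2$. Since $A_{27}-A_{15}\ge A_{15}-A_3$, we get

$$d(p,u)\le A_{15}-A_{27}/2\le A_3/2.$$

Lemma 2.1 now gives a path in $K$ from $x$ to $u$ whose edges have their midpoints on $[x,u]$. One of these edges, say $(v,v')$ with midpoint $q$, is cut by $z$. Every point $p$ of $T$ satisfies

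$$\max\{d(p,v),d(p,v')\}=d(p,q)+d(v,v')/2.$$

The left side is at most $A_7$ for $p=z$, and exceeds $A_8$ for $p=x$. Hence $d(z,q)\le d(x,q)-\eta$. As $q\in[x,u]$, it follows that $d(z,u)\le m_u-\eta$, that is, $\langle u,z\rangle\ge m_z+\eta$.

Finally $m_z\le A_{12}$, so $g(u)\ge A_{13}\ge m_z+\eta$. By (3), $g(z)\ge m_z+\eta$, and $z$ is high. □

### 3.2 Correctness and complexity analysis.

We count an arithmetic operation, a comparison or an evaluation of $\alpha$ as one step.

**Theorem 3.3.** *Let $\alpha$ be non-decreasing with $0<\alpha(0)<\infty$, and let $\widehat D$ be $\alpha$-close to the metric of some phylogenetic tree. Then Fit_Tree returns, in $O(n^5\Delta)$ steps, a tree $\widehat T$ such that*

$$d_{\widehat T}\le\varphi^{34}(\hat d)\qquad\text{and}\qquad\hat d\le\varphi^{17}(d_{\widehat T})$$

*for all pairs. In particular, $D_{\widehat T}$ is $\alpha^{+34}$-close to $\widehat D$, and it is $\alpha^{+35}$-close to every tree metric which is $\alpha$-close to $\widehat D$.*

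*Proof.* Assume that $h\ge h^*$ at the start of an iteration. We check that the lowered taxon is high. In step 1,

$$h^*(w)\le h^*(v)+d(v,w)\le h(v)+\varphi(\hat d(v,w))<h(w)-\eta.$$

Consider step 4, and put $r=a_{y_1}+a_{y_2}=d_{\widehat T}(y_1,y_2)$. Suppose that $U$ equals the second term of its definition on some link of the witness chain. Then $\Gamma(y_1,y_2)\le2\min h-M$. This gives $r\ge M\ge\hat d(y_1,y_2)$, which is impossible for a violating pair. So $U=\varphi^{34}(\hat d)$ on all links, and by Lemma 2.2 every call to *Find_High* meets the assumptions of Lemma 3.1.

If no call is made, then for $i=1,2$,

$$d(x,y_i)\le\varphi^{15}(a_x+a_{y_i})\le a_x+a_{y_i}+\alpha^{+15}(r).$$

The four-point condition on $\rho,x,y_1,y_2$ gives

$$h^*(x)+d(y_1,y_2)\le\max\{h(y_1)+d(x,y_2),\ h(y_2)+d(x,y_1)\}\le h(x)+\varphi^{15}(r).$$

Since the pair is violating, $d(y_1,y_2)>\varphi^{16}(r)\ge\varphi^{15}(r)+\eta$. So $x$ is high.

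Thus $h\ge h^*\ge-nM$ throughout, and there are at most $n^2\Delta$ lowerings. An iteration takes $O(n^3)$ steps, dominated by the $n$ connectivity tests of *Find_High*. The returned tree satisfies the first inequality by Lemma 2.2, and the second by step 3. □

## 4 Reconstructing All Subphylogenies at Once.

Closeness of two matrices passes to every subset of the taxa. The next lemma turns it into a statement about edges. As usual, an edge is identified with the split of the taxa which it defines.

**Lemma 4.1.** *Let $T_1,T_2$ be phylogenetic trees on the same taxa, with metrics $d_1,d_2$. Suppose that $|d_1-d_2|\le\delta$ on every pair with $\min\{d_1,d_2\}\le2\,depth(T_1)$. Then every edge of $T_1$ of weight greater than $4\delta$ is an edge of $T_2$.*

*Proof.* Put $D=depth(T_1)$. All pairs satisfy $d_2\ge\min\{d_1,2D\}-\delta$. Let the edge be $(p,q)$, with weight $\omega>4\delta$ and split $A|B$, where $A$ is on the side of $p$. Choose $b\in B$ with $d_1(p,b)\le D$, and $a\in A$ with $d_1(q,a)\le D$.

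Root the $A$ side of $T_1$ at $p$. At each internal vertex $v$ of this side, choose under each child a leaf within $D$ of $v$, and join these leaves in pairs. By induction from the leaves, the pairs so obtained connect $A$. For a pair $z,z'$ chosen at $v$ we have $d_1(z,z')=d_1(v,z)+d_1(v,z')\le2D$, and

$$d_2(b,z)\ge\min\{d_1(b,z),2D\}-\delta\ge d_1(p,b)+d_1(v,z)-\delta.$$

The same holds for $z'$. So $\langle z,z'\rangle_b\ge2d_1(p,b)-3\delta$ in $T_2$.

By (1), every taxon of $A$ meets the path $[a,b]$ of $T_2$ at distance at least $d_1(p,b)-3\delta/2$ from $b$. (For $a$ itself this follows from $d_2(a,b)\ge d_1(p,b)-\delta$.) Symmetrically, every taxon of $B$ meets this path at distance at least $d_1(q,a)-3\delta/2$ from $a$. But

$$d_2(a,b)\le d_1(p,b)+d_1(q,a)-\omega+\delta.$$

So the meeting points of $A$ and of $B$ are separated by a segment of length at least $\omega-4\delta>0$. Nothing branches off its interior, so it lies in an edge with split $A|B$. □

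For sequences of length $k$ in the CFN model, let

$$\alpha_k(t)=-\tfrac12\ln\Big(1-e^{2t}\sqrt{6\ln(n)/k}\Big),$$

read as $\infty$ when the argument of the logarithm is not positive. We use two results of [11].

- The standard distance estimates are $\alpha_k$-close to $D_T$ with probability greater than $1-1/n$ ([11, Theorem A.4]).
- If $k\ge\frac32\,\xi^{-2}e^{4t+2\xi}\ln n$, then $\alpha_k(t)<\xi$ ([11, Lemma 6.1]).

Since $\alpha_k(\frac14\ln k)=\infty$, the estimates may be truncated at $\frac14\ln k$ without affecting closeness. Also $\alpha_k(0)\ge1/\sqrt k$. Hence $\Delta=O(\sqrt k\log k)$, and *Fit_Tree* takes a number of steps polynomial in $n$ and $k$.

**Theorem 4.2.** *Let $\alpha$ be as in Theorem 3.3, let $\widehat D$ be $\alpha$-close to $D_T$, and let $\widehat T$ be the output of Fit_Tree. For every $S'\subseteq S$ with at least two taxa:*

1. *Every edge of $T(S')$ of weight greater than $4\alpha^{+35}(2\,depth(T(S')))$ is an edge of $\widehat T(S')$.*
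2. *Every edge of $\widehat T(S')$ of weight greater than $4\alpha^{+35}(2\,depth(\widehat T(S')))$ is an edge of $T(S')$.*

*In the CFN model, with probability greater than $1-1/n$, the following holds simultaneously for all such $S'$ and all $0<\varepsilon\le1$. If*

$$k\ge10^5\,\varepsilon^{-2}\,e^{8\,depth(T(S'))}\ln n,$$

*then $\widehat T(S')$ contains all edges of $T(S')$ of weight greater than $\varepsilon$.*

*Proof.* Parts 1 and 2 follow from Theorem 3.3 and Lemma 4.1, applied in the two directions. For the last statement, let $D=depth(T(S'))$. The bound on $k$ gives $\alpha_k(2D+\varepsilon/4)<\varepsilon/140$. By induction, $\varphi^i(2D)\le2D+i\varepsilon/140$ for $i\le35$. So the threshold in part 1 is at most $\varepsilon$. □

The tree $\widehat T$ may contain false edges. However, the threshold in part 2 is computed from $\widehat T$ and $\alpha$ alone. Contracting the internal edges of $\widehat T(S')$ which do not exceed it leaves only true edges, even if $S'$ is chosen after seeing the data.

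## 5 Polynomial Time for Multiplicative Noise.

In this section the off-diagonal entries of $\widehat D$ are positive rationals. We assume that for a given $c\ge1$ some tree metric $d=d_T$ satisfies

$$d\le\hat d\le c\,d.\tag{6}$$

The spread may be exponential in the input length, so small lowering steps are too slow. Instead we decide in advance, at every scale, in which direction the heights should decrease. The heights are then found by one shortest path computation.

Let $R_j=2^j$, where $j$ ranges from a level with $R_j$ below all off-diagonal entries to a level with $R_j$ above them. A *$j$-cluster* is a connected component of the graph of pairs with $\hat d\le R_j$. Clusters of different levels are regarded as distinct. Every point on a path between taxa of a $j$-cluster $Q$ is within $R_j/2$ of $Q$.

**Definition 5.1** (Blocking). *Let $x,y,z$ belong to a $j$-cluster $Q$. We say that $z$ blocks $x$ from $y$ in $Q$ if every chain in $Q$ from $x$ to $y$, all of whose links have $\hat d\le cR_j$, has a member $v$ with $\hat d(z,v)\le c^2R_j$.*

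This property is tested by a graph search.

**Lemma 5.2.** *If $z$ is within $R_j/2$ of $[x,y]$, then $z$ blocks $x$ from $y$. If $z$ blocks $x$ from $y$, then $z$ is within $2c^2R_j$ of $[x,y]$.*

*Proof.* The case $x=y$ is immediate. Otherwise, let $p\in[x,y]$ be within $R_j/2$ of $z$. A chain as in the definition has a link covering $p$, and hence a member $v$ within $cR_j/2$ of $p$. Then $\hat d(z,v)\le c(c+1)R_j/2\le c^2R_j$.

Conversely, apply Lemma 2.1 to $Q$ with $s=R_j$. The resulting chain has links with $\hat d\le cR_j$, and its members are within $R_j/2$ of $[x,y]$. If $z$ blocks $x$ from $y$, then one of them is within $c^2R_j$ of $z$. □

**Procedure** *Fit_Multiplicative*$(\widehat D,c)$:

1. Choose a root $\rho_Q\in Q$ for each cluster, from the top level down. The top root is arbitrary. For a $(j-1)$-cluster $Q'$ inside a $j$-cluster $Q$, choose $\rho_{Q'}\in Q'$ which blocks every $v\in Q'$ from $\rho_Q$ in $Q$.
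2. Form a directed multigraph on $S$ with two kinds of arcs.
   - For all $v\ne w$ there is a *plain* arc $v\to w$ of cost $17c^2\hat d(v,w)$. Its level is the least $j$ for which $v$ and $w$ share a $j$-cluster.
   - For each $j$-cluster $Q$ and $x,z\in Q$, there is a *descending* arc $x\to z$ of level $j$ and cost $-\hat d(x,z)/(2c)$, provided that $z$ blocks $x$ from $\rho_Q$ in $Q$ and $\hat d(x,z)\ge24c^3R_j$.
3. Using the Bellman-Ford algorithm, find $h$ such that $h(w)\le h(v)+cost(v\to w)$ for every arc.
4. Return $T_{h,U}$, where $U=10^4c^7\hat d$.

The roots of nested clusters need not agree with any one root of $T$. The next lemma shows that each arc has enough slack to pay for the disagreement at its own level. This is why the loss does not accumulate over the levels.

**Lemma 5.3.** *Under (6), the roots of step 1 exist, and the graph of step 2 has no cycle of negative cost.*

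*Proof.* Let $Q'\subseteq Q$ be as in step 1. Let $t$ be the point nearest to $\rho_Q$ in the subtree spanned by $Q'$. Then $t\in[v,\rho_Q]$ for every $v\in Q'$. Some taxon of $Q'$ is within $R_j/2$ of $t$, and by Lemma 5.2 it is a valid root.

Now let $\rho_{Q'}$ be any valid root. There is $v\in Q'$ with $t\in[\rho_{Q'},v]$, and the point of $[v,\rho_Q]$ nearest to $\rho_{Q'}$ is then $t$. So $d(\rho_{Q'},t)\le2c^2R_j$ by Lemma 5.2. Write $H_Q(v)=d(\rho_Q,v)$. On $Q'$ we have $H_Q(v)=d(\rho_Q,t)+d(t,v)$. Hence for $v,w\in Q'$,

$$H_{Q'}(w)-H_{Q'}(v)\ge H_Q(w)-H_Q(v)-4c^2R_j.\tag{7}$$

Next, every arc $v\to w$ of level $j$ in $Q$ satisfies

$$cost(v\to w)\ge H_Q(w)-H_Q(v)+8c^2R_j.\tag{8}$$

For a plain arc this follows from $H_Q(w)-H_Q(v)\le\hat d(v,w)$ and $\hat d(v,w)>R_j/2$. For a descending arc, Lemma 5.2 gives

$$H_Q(w)-H_Q(v)=\langle v,\rho_Q\rangle_w-d(v,w)\le4c^2R_j-\hat d(v,w)/c,$$

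and (8) follows from $\hat d(v,w)/(2c)\ge12c^2R_j$.

We claim that a walk from $v$ to $w$ in a $j$-cluster $Q$, using arcs of level at most $j$, costs at least

$$H_Q(w)-H_Q(v)-8c^2R_j.\tag{9}$$

At the bottom level there are no arcs, and the claim is trivial. For the induction step, suppose that the walk has $m$ arcs of level $j$. They divide it into $m+1$ possibly empty walks, each inside a $(j-1)$-cluster. By induction and (7), each of these costs at least its increase in $H_Q$ minus $8c^2R_{j-1}+4c^2R_j=8c^2R_j$. By (8), the $m$ arcs pay for $m$ of these deficits. This proves (9).

Finally, take a cycle and an arc of maximal level $j$ on it. The cycle lies in one $j$-cluster. Apply (8) to this arc and (9) to the rest of the cycle. The total cost is non-negative. □

The *tree distortion* of $\widehat D$ is the infimum of the values $c$ for which (6) can be satisfied. Allowing taxa at internal vertices does not change it, since they can be moved onto arbitrarily short pendant edges.

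**Theorem 5.4.** *Under (6), Fit_Multiplicative runs in time polynomial in the input length, and returns a tree $\widehat T$ with*

$$\frac{\hat d}{8c^2}\le d_{\widehat T}\le10^4c^7\,\hat d.$$

*Consequently, a finite metric of unknown tree distortion $c^*$ can be embedded into a tree with distortion $O((c^*)^9)$ in polynomial time.*

*Proof.* There are $O(1+\log\Phi)$ levels, so the running time is polynomial. By Lemma 5.3 the heights exist. The plain arcs give

$$|h(v)-h(w)|\le17c^2\hat d(v,w)\le17c^3d(v,w).\tag{10}$$

So Lemma 2.2 applies, and it gives the upper bound.

For the lower bound, fix $x\ne y$ and put $L=d(x,y)$. It suffices to show that $d_{\widehat T}(x,y)\ge L/(8c)$. Let $W$ be the set of members of a witness chain. We may assume that $a_x+a_y\le L$.

If a link $(v,w)$ covers a point of $[x,y]$, then $d(x,v)+d(x,w)\le2L+d(v,w)$. By Lemma 2.2 and (10),

$$10^4c^7\hat d(v,w)\le a_v+a_w\le2L+17c^3\big(2L+\hat d(v,w)\big).$$

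Hence the link has length at most $s=L/(200c^4)$, and every point of $[x,y]$ is within $s/2$ of $W$.

Take the chain given by Lemma 2.1, and choose $j$ with $cs\le R_j<2cs$. The links of this chain have $\hat d\le R_j$, and $R_j<L$. So $j$ is one of our levels, and the chain lies in a single $j$-cluster $Q$.

Let $q$ be the point of $[x,y]$ nearest to $\rho_Q$. By symmetry we may assume that $d(x,q)\ge L/2$. Some member $z$ of the chain is within $s/2\le R_j/2$ of $q$. Since $q\in[x,\rho_Q]$, the taxon $z$ blocks $x$ from $\rho_Q$. Moreover $\hat d(x,z)\ge L/4\ge24c^3R_j$. So $x\to z$ is a descending arc, and

$$0<a_z\le a_x-\frac{L}{8c}.$$

Therefore $d_{\widehat T}(x,y)>a_x>L/(8c)$.

If $c^*$ is unknown, try $c=1,2,4,\dots$ until the procedure succeeds and its output satisfies the stated bounds. This happens for some $c\le2c^*$. A star shows that $c^*\le\Phi$, so the number of trials is polynomial. □

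**Corollary 5.5.** *There is a polynomial-time algorithm which, given a finite metric that embeds into the line with distortion $c$, finds an embedding into the line with distortion $c^{O(1)}$.*

*Proof.* Theorem 5.4 gives a tree with distortion $O(c^9)$. Gupta's algorithm [12] removes the vertices outside $S$ in polynomial time, at the cost of a factor of 8. The resulting weighted tree on $S$ embeds into the line with distortion $O(c^{10})$. Now apply the polynomial-time algorithm of [2], which embeds a weighted tree into the line with distortion polynomial in the optimum. □

## 6 Conclusion and Discussion.

For every non-decreasing noise function which is positive at zero, a tree can be fitted within a constant number of portions of noise in pseudo-polynomial time. Neither the depth nor the edge weights of the true tree enter the guarantee. They matter only afterwards, when one asks which edges of a chosen subphylogeny the fit determines.

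The main question left open is whether the dependence on $\Delta$ can be removed for all noise functions. It is harmless in the CFN model, and Section 5 removes it for multiplicative noise. The argument there, however, loses constant factors in the distances, which is too much when $\alpha(t)$ is much smaller than $t$.

We have not tried to optimize the number 34 or the exponent 9. In particular, we do not know whether the optimal tree distortion can be approximated within a constant factor. It would also be useful to bring the running time close to the $O(n^2)$ bound of [11], and to find a version of *Fit_Tree* which does not need to know $\alpha$.
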